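# The sharp complexity exponent of accelerated alternating minimization on fixed analysis sparse recovery problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-based accelerated alternating minimization (SAAM) method of Xie, Liao and Lei solves the analysis LASSO to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. We determine how far the exponent can be lowered when the problem is fixed and the method runs with a constant smoothing parameter and no restarts. On every instance with a bounded solution set, SAAM reaches and keeps accuracy $\epsilon$ after $O(\epsilon^{-8/9})$ iterations. The constant depends on the instance and on a bound for the starting point. The exponent $8/9$ is sharp: any smaller exponent fails on a single instance, for every choice of smoothing parameter, in the worst case over starting points near a minimizer. For momentum with friction parameter $\alpha\ge3$, the sharp exponent is $\frac12+\frac1\alpha+\frac1{4\alpha+6}$, whereas existing quadratic growth estimates give $\frac12+\frac3{2\alpha}$.

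*MSC:* 90C25, 94A12, 65K05

*Keywords:* Analysis LASSO; Moreau smoothing; Accelerated alternating minimization; Lower bound

## 1. Introduction

In compressed sensing, a signal $x$ is estimated from noisy linear data $b=Ax+e$. Under the analysis model, the prior information is that $Dx$ is sparse for a known matrix $D\neq0$ with $p$ rows. A standard estimator is the analysis LASSO (ALASSO),
$$\min_x\ F(x):=\|Dx\|_1+\frac\mu2\|Ax-b\|_2^2,\qquad \mu>0, \tag{1}$$
which includes anisotropic total variation restoration. Throughout we assume $\ker A\cap\ker D=\{0\}$, which is equivalent to boundedness of the solution set. The optimal value is denoted by $F^*$.

Several solvers, including NESTA [4] and SFISTA [19], follow Nesterov [13] in replacing the $\ell_1$ norm by a smooth approximation with parameter $t$. Xie, Liao and Lei [23] interpreted alternating minimization as a proximal gradient method for the smoothed problem and added the momentum of [6]. Their SAAM method needs $O(1/\epsilon)$ iterations, compared with $O(1/\epsilon^2)$ without momentum [5]. Such counts come from an error bound of order $t+1/(tk^2)$.

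The examples that make accelerated bounds tight use a different problem for each $k$; see [21]. We ask what happens when $(A,D,b,\mu)$ is fixed and $\epsilon\to0$. Asymptotic results for a fixed smooth function do not settle this, because $t$ must tend to zero with $\epsilon$.

The closest earlier work concerns momentum coefficients $1-\alpha/k+o(1/k)$; the usual rule has $\alpha=3$. Under quadratic growth, the error decays like $T^{-2\alpha/3}$ in the time $T=k\sqrt t$. See Su, Boyd and Candès [18] and Aujol, Dossal and Rondepierre [2] for continuous time, and [3,9,10] for the algorithm. This gives the exponent $\frac12+\frac3{2\alpha}$, which is $1$ for SAAM. The faster decay $T^{-\alpha}$ is known under a flatness condition [2,9], which fails near the kinks of the $\ell_1$ norm. Indeed, functions close to $|x|$ show that $2\alpha/3$ is optimal in continuous time [2]. Linear convergence results [12,20] have contraction factors $1-O(t)$ here, so they take effect only after about $1/\epsilon$ iterations.

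Our contributions are the following. All counts refer to the iteration after which the error *stays* below $\epsilon$.

- For every fixed instance and $\alpha\ge3$, we prove the bound $O(\epsilon^{-\gamma})$, with $\gamma$ as in the table, uniformly over bounded sets of starting points. The proof shows that flatness fails only where the gradient is large. There the algorithm loses energy through the gradient correction identified by Shi, Du, Jordan and Su [17].
- For every $\gamma'<\gamma$, we construct one instance that needs $\epsilon^{-\gamma'}$ iterations for all small $\epsilon$, however $t$ is tuned. Its minimizer is not unique, and the slow starting point depends on $t$.
- For instances with a unique sharp minimizer, we obtain the exact worst-case exponent $\nu$.

| Bound | Exponent of $1/\epsilon$ | $\alpha=3$ |
|---|---|---|
| From earlier quadratic growth estimates | $\frac12+\frac3{2\alpha}$ | $1$ |
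| All instances (optimal) | $\gamma=\frac12+\frac1\alpha+\frac1{4\alpha+6}$ | $8/9$ |
| Unique sharp minimizer (optimal) | $\nu=\frac12+\frac3{4\alpha+6}$ | $2/3$ |

These results concern SAAM itself. Schemes that restart the momentum and decrease $t$ can exploit error bounds to converge faster [1,15,24], and our lower bounds do not apply to them.

Section 2 collects estimates for the accelerated gradient scheme, and Section 3 puts SAAM in that form. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2. Moreau envelope and accelerated gradient method

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $t$, $\epsilon$ or the iteration index. We write $a\asymp a'$ if $ca'\le a\le Ca'$. Rounding of large indices to integers is suppressed.

### 2.1. Moreau envelope

Let $g=\|\cdot\|_1$ on $\mathbb R^p$ and $g_t(z)=\min_{z'}\{g(z')+\|z'-z\|_2^2/(2t)\}$. The minimizer is $\operatorname{prox}_{tg}(z)=z-t\nabla g_t(z)$, and
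$$(\nabla g_t(z))_i=\max\{-1,\min\{1,z_i/t\}\},\qquad g-pt/2\le g_t\le g. \tag{2}$$

We also use Hoffman's bound [11]: the distance to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times the largest violation.

### 2.2. Accelerated gradient method

Let $\theta_0=0$ and $\theta_1=1$. For $k\ge1$ we allow either of the rules [6,8]
$$\theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2\quad(\alpha:=3),\qquad\text{or}\qquad \theta_k=\frac{k+\alpha-2}{\alpha-1}\quad(\alpha\ge3).$$
Put $\beta_0=0$ and $\beta_k=(\theta_k-1)/\theta_{k+1}\in[0,1)$ for $k\ge1$. Both rules satisfy $\theta_{k+1}^2-\theta_{k+1}\le\theta_k^2$, $\theta_k\asymp k$, and
$$1-\beta_k=\frac\alpha k+O(k^{-3/2}),\qquad \prod_{i=j}^{k-1}\beta_i\asymp(j/k)^\alpha\quad(2\le j\le k). \tag{3}$$

Let $\varphi$ be convex with minimum value $0$. Suppose its gradient is $1$-Lipschitz with respect to an inner product with norm $|\cdot|$. Consider
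$$y_{k+1}=u_k+\beta_kd_k,\qquad u_{k+1}=y_{k+1}-G_{k+1}, \tag{4}$$
where $G_k=\nabla\varphi(y_k)$, $d_k=u_k-u_{k-1}$ and $d_0=0$. Define
$$P_k=\varphi(u_k)+\tfrac12|\nabla\varphi(u_k)|^2,\qquad E_k=P_k+\tfrac12|d_k|^2.$$
We call $E_k$ the energy. Note that $E_0\le2\varphi(u_0)$.

**Lemma 1.** *We have $P_{k+1}\le\varphi(y_{k+1})\le2E_k$ and*
$$E_{k+1}\le E_k-\tfrac12(1-\beta_k^2)|d_k|^2-\tfrac14|G_{k+1}|^2. \tag{5}$$

*Proof.* By [14, Theorem 2.1.5],
$$\varphi(u)\ge\varphi(y)+\langle\nabla\varphi(y),u-y\rangle+\tfrac12|\nabla\varphi(u)-\nabla\varphi(y)|^2.$$
Write $G=G_{k+1}$. Applying this to the pairs $(y_{k+1},u_{k+1})$ and $(u_k,y_{k+1})$ gives
$$\varphi(y_{k+1})\ge P_{k+1}+\tfrac12|G|^2,\qquad P_k\ge\varphi(y_{k+1})-\beta_k\langle G,d_k\rangle+\tfrac14|G|^2.$$
Together with $d_{k+1}=\beta_kd_k-G$, these imply (5). Finally, $\varphi(y_{k+1})\le\varphi(u_k)+|\nabla\varphi(u_k)||d_k|+\frac12|d_k|^2\le2E_k$. ∎

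Set $\zeta_k=u_k+(\theta_k-1)d_k$. Then
$$y_{k+1}=u_k+\frac{\zeta_k-u_k}{\theta_{k+1}},\qquad u_{k+1}=u_k+\frac{\zeta_{k+1}-u_k}{\theta_{k+1}}. \tag{6}$$
The next estimate is the standard one for inexact accelerated methods; compare [6,16].

**Lemma 2.** *Replace the update in (4) by $u_{k+1}=y_{k+1}-G_{k+1}+\Delta_{k+1}$. For a minimizer $u^*$, let $\Gamma_k=(2\theta_k^2\varphi(u_k)+|\zeta_k-u^*|^2)^{1/2}$. Then*
$$\Gamma_{k+1}\le\Gamma_k+2\theta_{k+1}|\Delta_{k+1}|.$$
*If all $\Delta_k$ vanish, every $u_k$ and $y_k$ lies within $|u_0-u^*|$ of $u^*$.*

*Proof.* Smoothness and convexity give, for every $u$,
$$2\varphi(u_{k+1})\le2\varphi(u)+|y_{k+1}-u|^2-|u_{k+1}-u|^2+2\langle\Delta_{k+1},u_{k+1}-u\rangle.$$
Take $u=u_k+(u^*-u_k)/\theta_{k+1}$ and multiply by $\theta_{k+1}^2$. This yields $\Gamma_{k+1}^2\le\Gamma_k^2+2\theta_{k+1}|\Delta_{k+1}|\Gamma_{k+1}$, which proves the first claim. The second follows from (6). ∎

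The following lemma uses the Lyapunov technique of [2,9,18]. Its flatness hypothesis (7) permits a violation proportional to $k|G_{k+1}|^2$.

**Lemma 3.** *Let $S$ be a nonempty closed convex set with projection $\Pi_S$, and put $e(u)=u-\Pi_Su$. Let $\vartheta\in\{1,2\}$ and $k_0\ge1$. Suppose that, for all $k\ge k_0$, we have $|e(u_k)|^2\le C_0k_0^2(E_k+1)$ and*
$$\langle G_{k+1},e(y_{k+1})\rangle\ge\vartheta\varphi(y_{k+1})-C_0-\frac{k}{8\alpha}|G_{k+1}|^2. \tag{7}$$
*Then, with $\lambda=2\alpha\vartheta/(\vartheta+2)$,*
$$E_k\le C\big(1+E_{k_0}(k_0/k)^\lambda\big)\qquad(k\ge k_0).$$
*The constant $C$ depends only on $C_0$ and the momentum rule.*

By convexity, (7) holds with $\vartheta=1$ whenever $\varphi\le C_0$ on $S$.

*Proof.* Put $a=2\alpha/(\vartheta+2)$, so that $\lambda=a\vartheta=2(\alpha-a)$. Let
$$W_k=\langle e(u_k),d_k\rangle,\qquad L_k=E_k+1+aW_k/k,\qquad G=G_{k+1}.$$
By hypothesis, $|W_k|\le Ck_0(E_k+1)$. Since $e$ is nonexpansive,
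$$W_{k+1}\le|d_{k+1}|^2+\langle e(u_k),\beta_kd_k-G\rangle\le|d_{k+1}|^2+\beta_kW_k-\langle e(y_{k+1}),G\rangle+|d_k||G|.$$
Combine this with (3), (5), (7) and the inequalities
$$\varphi(y_{k+1})\ge P_{k+1},\qquad |d_k|^2\ge|d_{k+1}|^2-2|d_k||G|-|G|^2.$$
With $\eta_k=k^{-3/2}+k_0k^{-2}$, and since $a/(8\alpha)\le1/12$, we obtain
$$L_{k+1}-L_k\le-\frac\lambda kE_{k+1}+\frac Ck+C\eta_k(E_k+1)-\Big(\frac16-\frac Ck\Big)|G|^2+\frac Ck|d_k||G|.$$
The last term is at most $|G|^2/12+CE_k/k^2$.

Take $k\ge C_1k_0$ with $C_1$ large. Then the total coefficient of $|G|^2$ is negative, and
$$|L_k-E_k-1|\le C(k_0/k)(E_k+1)\le\tfrac12(E_k+1).$$
Consequently,
$$(1+\lambda/k)L_{k+1}\le(1+C\eta_k)L_k+C/k.$$
Since $\sum_{k\ge k_0}\eta_k\le C$ and $\sum_{j\le k}(j/k)^\lambda/j\le C$, iteration proves the claim for $k\ge C_1k_0$. For smaller $k$, use the monotonicity of $E_k$. ∎

## 3. The SAAM method

Given $t>0$ and $x^{-1}=x^0$, we consider SAAM in the form
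$$\begin{aligned}
y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\\
z^{k+1}&=\operatorname{prox}_{tg}(Dy^{k+1}),\\
x^{k+1}&=\arg\min_x\Big\{\frac\mu2\|Ax-b\|_2^2+\frac1{2t}\|Dx-z^{k+1}\|_2^2\Big\}.
\end{aligned}$$
If $F_t$ denotes (1) with $g$ replaced by $g_t$, the last two steps read
$$(D^TD+t\mu A^TA)(x^{k+1}-y^{k+1})=-t\nabla F_t(y^{k+1}). \tag{8}$$

**Definition.** For a set $\Omega$ of starting points, $\mathcal N(\epsilon,\Omega)$ is the least $k\ge1$ for which some $t>0$ gives
$$F(x^j)-F^*\le\epsilon\qquad\text{for all }j\ge k\text{ and all }x^0\in\Omega.$$

To put SAAM in the form (4), let the columns of $U$ be an orthonormal basis of the range of $D$, and set
$$q(u)=\min\Big\{\frac\mu2\|Ax-b\|_2^2:Dx=Uu\Big\}.$$
This is a nonnegative convex quadratic; let $Q$ be its Hessian. Define
$$\Phi(u)=g(Uu)+q(u),\qquad\Phi_t(u)=g_t(Uu)+q(u).$$
The function $\Phi$ is coercive and has minimum $F^*$.

**Proposition 1.** *The points $u_k=U^TDx^k/t$ follow (4) for*
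$$\varphi(u)=\big(\Phi_t(tu)-\min\Phi_t\big)/t$$
*and the inner product with matrix $I+tQ$. Moreover, $F(x^k)=\Phi(tu_k)$ for $k\ge1$, and*
$$\big|\varphi(u)-(\Phi(tu)-F^*)/t\big|\le p/2. \tag{9}$$

*Proof.* The $x$-step minimizes the data term among points with the same value of $Dx$. Hence $F(x^k)=\Phi(tu_k)$, and $tu_k$ minimizes $q(u)+\|Uu-z^k\|_2^2/(2t)$. With $y_k=U^TDy^k/t$, its optimality condition is
$$(I+tQ)(u_k-y_k)=-\nabla\Phi_t(ty_k).$$
The curvature of $\varphi$ is bounded by $I+tQ$, which gives the required smoothness. Inequality (9) follows from (2). ∎

For $t\le1$, this inner product is uniformly equivalent to the Euclidean one.

## 4. Convergence analysis

The exponents in the introduction can be written as
$$\nu=\frac{\alpha+3}{2\alpha+3},\qquad\gamma=\nu\Big(1+\frac1\alpha\Big).$$
They satisfy $\frac12<\nu<\gamma\le\frac89$ and $\nu(1+2\alpha/3)=1+\alpha/3$.

**Lemma 4.** *Let $S^*=\arg\min\Phi$ and let $\mathcal K$ be compact. For all small $t$, all $u\in\mathcal K$ and all $s\in S^*$,*
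$$\operatorname{dist}(u,S^*)^2\le C(\Phi(u)-F^*), \tag{10}$$
$$\nabla\Phi_t(u)^T(u-s)\ge\big(2-C\|\nabla\Phi_t(u)\|_2^2\big)(\Phi(u)-F^*)-2pt. \tag{11}$$

*Proof.* Fix $u^*\in S^*$ and $\bar w\in\partial g(Uu^*)$ with $U^T\bar w=-\nabla q(u^*)$. The polyhedral function $h(u)=g(Uu)-\bar w^TUu$ is nonnegative, and
$$\Psi(u):=\Phi(u)-F^*=h(u)+\tfrac12(u-u^*)^TQ(u-u^*).$$
Thus $S^*=\{h\le0,\ Q(u-u^*)=0\}$. Hoffman's bound gives
$$\operatorname{dist}(u,\{h=0\})\le Ch(u),\qquad\operatorname{dist}(u,S^*)\le C\big(h(u)+\|Q(u-u^*)\|_2\big).$$
The second inequality proves (10).

Let $h_t(u)=g_t(Uu)-\bar w^TUu$, so that $\nabla\Phi_t(u)=\nabla h_t(u)+Q(u-u^*)$. If $h(s)=0$, convexity and (2) give
$$\nabla h_t(u)^T(u-s)\ge h(u)-pt/2. \tag{12}$$
For $s\in S^*$ it follows that
$$\nabla\Phi_t(u)^T(u-s)\ge2\Psi(u)-h(u)-pt/2\ge\Psi(u)-pt/2. \tag{13}$$

Suppose $\|\nabla\Phi_t(u)\|_2\le\sigma$. By (10) and (13), $\Psi(u)\le C(\sigma^2+t)$, and hence $\|\nabla h_t(u)\|_2\le C(\sigma+\sqrt t)$. Applying (12) at the nearest zero of $h$ gives
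$$h(u)-pt/2\le C(\sigma+\sqrt t)h(u).$$
For a small fixed $\sigma$ and all small $t$, this forces $h(u)\le pt$.

If instead $\|\nabla\Phi_t(u)\|_2>\sigma$, we use $h\le\Psi$. In both cases,
$$h(u)\le pt+\sigma^{-2}\|\nabla\Phi_t(u)\|_2^2\,\Psi(u).$$
Substitution in (13) proves (11). ∎

**Theorem 1.** *Fix an instance of (1), a momentum rule and a bounded set $\Omega$. For all small $t$, all $x^0\in\Omega$ and all $k\ge1$,*
$$F(x^k)-F^*\le Ct\big(1+(t^{-\gamma}/k)^\alpha\big).$$
*Consequently $\mathcal N(\epsilon,\Omega)=O(\epsilon^{-\gamma})$. For $\alpha=3$, the error is at most $C(t+t^{-5/3}k^{-3})$ and the count is $O(\epsilon^{-8/9})$.*

*Proof.* Use Proposition 1. Since $E_0\le C/t$, Lemma 1 keeps $tu_k$ and $ty_k$ in a fixed compact set. With $S=S^*/t$, (9) and (10) give
$$|e(u_k)|^2\le Ct^{-1}(E_k+1),\qquad\varphi\le p/2\ \text{ on }S.$$
Lemma 3 with $\vartheta=1$ and $k_0=t^{-1/2}$ yields
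$$E_k\le C\big(1+t^{-1}(k\sqrt t)^{-2\alpha/3}\big)=C\big(1+t^{-\nu}(t^{-\nu}/k)^{2\alpha/3}\big). \tag{14}$$
This also holds for $1\le k<k_0$, because $E_k\le C/t$.

In particular, $E_k\le Ct^{-\nu}$ for $k\ge t^{-\nu}$. For these $k$, (9), (11) and Lemma 1 give
$$\langle G_{k+1},e(y_{k+1})\rangle\ge2\varphi(y_{k+1})-3p-Ct^{-\nu}|G_{k+1}|^2.$$
Hence (7) holds with $\vartheta=2$ from $k_0=C_2t^{-\nu}$ on, if $C_2$ is large. A second application of Lemma 3 gives
$$E_k\le C\big(1+t^{-\nu}(t^{-\nu}/k)^\alpha\big)=C\big(1+(t^{-\gamma}/k)^\alpha\big).$$
For $k<C_2t^{-\nu}$, this follows from (14). Finally, $F(x^k)-F^*\le t(E_k+p/2)$, and the choice $t=c\epsilon$ gives the iteration count. ∎

**Theorem 2.** *If in addition $F(x)-F^*\ge c\|x-x^*\|_2$ for a minimizer $x^*$ and all $x$, then $\mathcal N(\epsilon,\Omega)=O(\epsilon^{-\nu})$.*

*Proof.* The function $\Phi$ inherits linear growth, so $S=\{s\}$ and
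$$c_1|y_k-s|-C\le\varphi(y_k)-\varphi(s)\le|G_k||y_k-s|$$
for some $c_1>0$. If $|G_k|\le c_1/2$, then $|y_k-s|$, $|u_k-s|$ and $\varphi(y_k)$ are all $O(1)$.

By (5) and (14), at most $Ct^{-\nu}$ indices $k>t^{-\nu}$ have $|G_k|>c_1/2$. So two consecutive indices with small gradient occur by time $Ct^{-\nu}$. At the second one, $E_k\le C$, and this bound persists. Take $t=c\epsilon$. ∎

For $\alpha=3$, the argument for Theorem 2 is essentially the cubic gradient norm estimate of [17].

## 5. Lower bounds

**Theorem 3.** *Fix a momentum rule and $0<\gamma'<\gamma$. There is an instance of (1), with a minimizer $x^*$, such that for every ball $\Omega$ of positive radius centered at $x^*$,*
$$\mathcal N(\epsilon,\Omega)\ge\epsilon^{-\gamma'}\qquad\text{for all sufficiently small }\epsilon.$$

The construction follows the two phases in the proof of Theorem 1. A coordinate oscillating across a kink loses energy like $k^{-2\alpha/3}$ until about step $t^{-\nu}$. A quadratic coordinate loses energy like $k^{-\alpha}$, but keeps oscillating until about step $1/t$. We transfer energy from the first kind of coordinate to the second shortly before step $t^{-\nu}$. The transfer uses collisions with oscillating walls, an idea familiar from Fermi–Ulam acceleration [22].

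### 5.1. Two scalar iterations

If $|G_k|\le C$ for all $k$ in (4), then $|d_k|\le Ck$. By (3),
$$d_{k+1}-d_k=O(1),\qquad y_{k+1}-y_k=\beta_kd_k-G_k=d_k+O(1). \tag{15}$$

For a constant $\Lambda\ge1$, let $H$ be the Huber function
$$H(z)=\begin{cases}z^2/(2\Lambda),&|z|\le\Lambda,\\|z|-\Lambda/2,&|z|>\Lambda.\end{cases}$$
We call iteration (4) with $\varphi=H$ an *oscillator*.

**Lemma 5.** *Start an oscillator at $u_0=n^2$, with $n$ large, and put $V_n(k)=n\min\{1,(n/k)^{\alpha/3}\}$. With constants independent of $n$,*
$$E_k+|u_k|+|y_k|\le C(1+V_n(k)^2)\qquad(k\ge1),$$
$$\mathcal E_k:=H(y_{k+1})+\tfrac12d_k^2\ge cV_n(k)^2-Ck\qquad(k\ge C_1n).$$

*Proof.* We have $|u_k|\le E_k+\Lambda/2$ and $E_k\le2n^2$. The first bound therefore follows from Lemma 3 with $S=\{0\}$, $\vartheta=1$ and $k_0=n$.

By convexity and (15), $H(y_{k+2})-H(y_{k+1})\ge G_{k+1}d_{k+1}-C$. Also $\beta_k^2d_k^2=(d_{k+1}+G_{k+1})^2$. Hence
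$$\mathcal E_{k+1}\ge\mathcal E_k-\tfrac12(1-\beta_k^2)d_k^2-C\ge\beta_k^2\mathcal E_k-C. \tag{16}$$
Since $|d_k|\le k$, we have $\mathcal E_{n/2}\ge cn^2$. By (16), $\mathcal E_{C_1n}\ge cn^2$ for any fixed $C_1\ge1$ and large $n$, with $c$ depending on $C_1$.

Put $W_k=y_{k+1}d_k$, so that $|W_k|\le Cn(\mathcal E_k+1)$. From (15) and $zH'(z)=H(z)+O(1)$,
$$W_{k+1}-W_k=d_k^2-H(y_{k+1})+O(1+|d_k|+|W_k|/k).$$
Let $\lambda=2\alpha/3$ and $L_k=\mathcal E_k+1+\lambda W_k/k$. For $C_1$ large and $k\ge C_1n$, we have $L_k\asymp\mathcal E_k+1$. Using (16) and $\alpha-\lambda=\lambda/2$, we get
$$L_{k+1}\ge\big(1-\lambda/k-Ck^{-3/2}-Cnk^{-2}\big)L_k-C.$$
Iteration gives $L_k\ge cn^2(n/k)^\lambda-Ck$. ∎

**Lemma 6.** *Let $\kappa$ be small and $i\ge\frac12\kappa^{-1/2}$. Suppose that $d_k=\xi_k-\xi_{k-1}$ satisfies*
$$d_{k+1}=\beta_kd_k-\kappa\xi_{k+1}\qquad(k\ge i),$$
*and put $\mathcal E_k=\kappa\xi_k^2+d_k^2$. For each $k\in[i,1/\kappa]$, there is $j\ge k$ with*
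$$\kappa\xi_j^2\ge c\,\mathcal E_i(i/k)^\alpha.$$

*Proof.* Squaring $\beta_kd_k=d_{k+1}+\kappa\xi_{k+1}$ gives
$$(1+\kappa)\mathcal E_{k+1}=\mathcal E_k-(1-\beta_k^2)d_k^2\ge\beta_k^2\mathcal E_k. \tag{17}$$
Thus only a constant factor is lost before time $C_1\kappa^{-1/2}$, and we may assume $i\ge C_1\kappa^{-1/2}$ with $C_1$ large.

The quantity $W_k=\xi_kd_k$ satisfies $|W_k|\le\kappa^{-1/2}\mathcal E_k$ and
$$W_{k+1}-W_k=d_k^2-\kappa\xi_k^2+O(\sqrt\kappa\,\mathcal E_k+|W_k|/k).$$
Hence $L_k=\mathcal E_k+\alpha W_k/k$ is comparable to $\mathcal E_k$, and
$$L_{k+1}=\big(1-\alpha/k+O(\kappa+k^{-3/2}+\kappa^{-1/2}k^{-2})\big)L_k.$$
The error terms have a bounded sum over $[i,1/\kappa]$. Therefore $\mathcal E_k\ge c\mathcal E_i(i/k)^\alpha$.

We may assume $\mathcal E_k>0$. Suppose $\kappa\xi_j^2\le c_1^2\mathcal E_k$ throughout $[k,k+\kappa^{-1/2}]$. For small $c_1$, the recursion shows that $d_j$ keeps its sign and $|d_j|\ge\frac12\sqrt{\mathcal E_k}$ on this interval. Then $\xi$ moves by at least $\frac13\sqrt{\mathcal E_k/\kappa}$, a contradiction. ∎

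### 5.2. Two examples with a fixed starting point

Consider the scalar problem $|x|+\frac12(x-\frac12)^2$, which we call the *bias block*. Started at its minimizer $0$, SAAM gives $x^k=t/(2+2t)$ for every $k\ge1$. The error is at least $t/(4+4t)$. SAAM decouples over direct sums, so including this block rules out all $t>5\epsilon$ when $\epsilon<1/20$.

**Proposition 2.** *Let $D=I_2$ and $\mu=1$.*

(a) *For $A=(1\ \ 0)$, $b=\frac12$ and $x^0=(0,1)$, Theorem 2 applies and $\mathcal N(\epsilon,\{x^0\})\asymp\epsilon^{-\nu}$ as $\epsilon\to0$.*

(b) *For $A=I_2$, $b=(\frac12,3)$ and $x^0=(0,3)$, we have $\mathcal N(\epsilon,\{x^0\})\ge c\epsilon^{-1/2-1/\alpha}$ for small $\epsilon$.*

*Proof.* The first coordinate is the bias block, so assume $t\le5\epsilon$.

(a) Here $F(x)-F^*\ge\frac12\|x\|_2$, and $x_2/t$ is an oscillator with $n=t^{-1/2}$. Take $k=\max\{C_1n,c_1\epsilon^{-\nu}\}$ with $c_1$ small. Lemma 5 gives $\mathcal E_k\ge cV_n(k)^2$. Thus either the position has size at least $cV_n(k)^2$, or the speed is at least $cV_n(k)$. In the latter case, (15) shows that the position subsequently moves by at least $cV_n(k)^2$. So at some $j\ge k$ the error is at least
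$$ctV_n(k)^2\ge c\epsilon^{1-\nu}>\epsilon.$$

(b) While $y_2^k\ge t$, the variable $\xi=x_2-2$ follows the recursion of Lemma 6 with $\kappa=t$. By (17), $|\xi_k|\le1$ and $|d_k|\le\sqrt t$, so this regime persists. At $i=\frac12t^{-1/2}$ we have $\xi_i\ge1/3$. For $k=\max\{i,c_1\epsilon^{-1/2-1/\alpha}\}$, Lemma 6 gives an error of at least $c(k\sqrt t)^{-\alpha}$ at some $j\ge k$. This exceeds $\epsilon$ if $c_1$ is small. ∎

### 5.3. The hard instance

Fix a small $\eta>0$, to be chosen in terms of $\alpha$ and $\gamma'$. From now on, $o(\cdot)$ refers to $t\to0$. Constants may depend on $\eta$, except those in exponents written $O(\eta)$. Set
$$\rho=t^{-\eta},\quad N=t^{-1/2}/\rho,\quad V(k)=\rho^{-13}N(N/k)^{\alpha/3},\quad K_j=N\rho^{(39+2j)/(2\alpha)}.$$
Let $m\ge0$ be the largest integer with $V(K_m)^2\ge\rho K_m$. All these quantities are powers of $t$, so $m$ depends only on $\alpha$ and $\eta$. By maximality,
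$$K_m=t^{-\nu+O(\eta)}. \tag{18}$$

Put $H_+(z)=H(z)+z+\Lambda/2$. This function vanishes for $z\le-\Lambda$. Its derivative lies in $[0,2]$, is at least $1$ for $z\ge0$, and equals $2$ for $z\ge\Lambda$. We call a term $H_+$ a *wall*.

Define functions $\varphi_j$ and linear forms $\ell_j$ in the variables $r_0,w_1,r_1,\dots,w_j,r_j$ by
$$\varphi_0=H_+(-r_0),\qquad\ell_0=r_0,$$
$$\varphi_j=\varphi_{j-1}+H(w_j)+H_+(\ell_{j-1}+w_j-r_j),\qquad\ell_j=\ell_{j-1}+(\|\ell_{j-1}\|_2^2+1)r_j.$$
By induction, $-\ell_j(\nabla\varphi_j)$ is the sum of $H_+'$ over all walls of $\varphi_j$. Along (4) for $\varphi_j$, the speed $\delta_k=\ell_j(d_k)$ therefore satisfies
$$\delta_{k+1}=\beta_k\delta_k+\big(\text{sum of the wall derivatives at }y_{k+1}\big). \tag{19}$$
In particular, $\delta_k\ge0$, and $\delta_k\ge c(i/k)^\alpha\delta_i$ for $2\le i\le k$.

Add three variables $w,r,\xi$, and put
$$B=(2\|\ell_m\|_2^2+3)^{1/2},\qquad\omega=\ell_m+w-\xi-Br,$$
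$$\varphi=\varphi_m+H(w)+H_+(\omega)+\frac\kappa2\xi^2,\qquad\kappa=t/\Lambda. \tag{20}$$
We use the Euclidean inner product, except for the weight $1+\kappa$ on $\xi$.

We now realize this iteration by an instance of (1) that does not depend on $t$. Let $x\in\mathbb R^{n_0}$, with $n_0=2m+4$. Let $a_i^Tx$, $i\ge1$, be the arguments of all terms $H$ and $H_+$ in (20). Let $a_0$ be the sum of those $a_i$ that belong to walls. None of these vectors depends on $\Lambda$. Choose $\Lambda\ge1$ and $a_1',\dots,a_{n_0}'$ such that
$$\sum_{i\ge1}a_ia_i^T+5a_0a_0^T+2\sum_la_l'a_l'^T=\Lambda I.$$
This choice also makes $\varphi$ and all its partial sums $1$-smooth.

Introduce one more scalar $\tau$, and let $D$ act on $(x,\tau)$ with rows
$$(a_i^T,0)\ (i\ge1),\qquad(2a_0^T,1),\qquad(-a_0^T,2),\qquad(\pm a_l'^T,1).$$
Then $D^TD=\operatorname{diag}(\Lambda I,5+2n_0)$. Take $\mu=1$ and the data term $\frac12x_\xi^2+\frac12(\tau-4-2n_0)^2$. Near $(0,1)$,
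$$F(x,\tau)=\text{const}+\Big(\sum_{i\ge1}|a_i^Tx|+a_0^Tx\Big)+\tfrac12x_\xi^2+\tfrac12(\tau-1)^2.$$
The bracket is nonnegative, so $(0,1)$ is a minimizer.

The function (20) has a minimizer of norm $O(1)$: set $\xi$ and all $w$-variables to zero, and choose the $r$-variables successively large. By Lemma 2, a trajectory with $|u_0|=O(N^2)$ remains $O(N^2)=o(1/t)$. The same holds for each $\varphi_j$.

It follows from (8) that, for small $t$, SAAM started at $(\kappa u_0,1)$ has iterates $(\kappa u_k,1)$, where $u_k$ follows (4) for (20). Writing $\xi_k=\xi(u_k)$, we have
$$F(\kappa u_k,1)-F^*\ge\tfrac12\kappa^2\xi_k^2. \tag{21}$$
The instance in Theorem 3 is the direct sum of this problem and the bias block, with $x^*=(0,1,0)$.

We always start with $\xi_0=0$. Then $E_0=O(N^2)$, so $\kappa|\xi(y_k)|\le C\sqrt\kappa N\le C$. All gradients are therefore bounded, and (15) applies.

### 5.4. Choice of the starting point

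Call a trajectory for $\varphi_j$ *good* if $|u_0|=O(N^2)$, $E_{K_0}=O(V(K_0)^2)$, and
$$\delta_N\ge cN,\qquad\delta_k\ge c\rho^{-4}V(k)\ \ (N\le k\le K_j),\qquad\delta_{K_j}\ge\rho^{-3}V(K_j). \tag{22}$$

For $\chi\in\{1,\rho^4\}$, an oscillator has *strength* $\chi$ if it starts at $n^2$, where $n^{1+\alpha/3}=\chi\rho^{-13}N^{1+\alpha/3}$. Then $n=o(N)$ and $V_n(k)=\chi V(k)$ for $k\ge N$.

The next lemma finds a moment when a wall argument reaches a new maximum at high speed. A wall placed at that level has no effect on the earlier motion.

**Lemma 7.** *Let $j\le m$, $K=K_j$ and $V=V(K)$. Run a good trajectory for $\varphi_j$ alongside an uncoupled oscillator $w$ of strength $\chi$. Put*
$$\sigma_k=\ell_j(y_k)+w(y_k),\qquad\bar\sigma_k=\max_{1\le i\le k}\sigma_i.$$
*There is $c_2>0$ such that, for small $t$, some $k_1\in[K,4K)$ satisfies*
$$\sigma_{k_1+1}\ge\bar\sigma_{k_1},\qquad\sigma_{k_1+1}-\sigma_{k_1}\ge v:=c_2\chi^{1/2}\rho^{-3/2}V.$$

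*Proof.* Note that $v\to\infty$ if $\eta$ is small, and that $v=o(\chi V)$.

*The running maximum.* By (15) and (19), $s_k=\ell_j(y_k)$ satisfies
$$s_{k+1}-s_k\ge\beta_k\delta_k\ge0,\qquad s_{k+1}-s_k=\delta_k+O(1).$$
For $k\ge N$ we have $V(k)/k\le\rho^{-13}$, and hence
$$\chi^2V(k)^2=o(\rho^{-4}kV(k)). \tag{23}$$
We compare $\sigma_k$ with $s_k$ using Lemma 5 and (22).

- For $k\le N$, we have $w(y_k)=o(N^2)$ and $s_{2N}-s_N\ge cN^2$. Thus $\sigma_k\le s_{2N}\le s_K$.
- For $N\le k\le K/2$, (23) gives $\sigma_k\le s_{2k}\le s_K$.
- For $K/2\le k\le4K$, we have $|\sigma_k-s_k|\le C\chi^2V^2$.

Therefore
$$\bar\sigma_k=s_k+o(\rho^{-3}KV)\qquad(K\le k\le4K). \tag{24}$$

*The oscillator is rarely slow.* Let $1\le v'=o(\chi V)$, and call $k\in[K,2K]$ slow if $|w(d_k)|\le v'$. Since $V^2\ge\rho K$, Lemma 5 gives $|w(y_{k+1})|\ge c\chi^2V^2$ at a slow index.

The oscillator's speed is $O(\chi V)$, so its gradient is constantly $1$ or constantly $-1$ for the next $c\chi V$ steps. Friction changes the velocity by only $O(\chi V/K)=o(1)$ per step. The velocity thus changes monotonically, by at least $1/2$ per step, and this block of steps contains $O(v')$ slow indices. Covering the slow indices by successive blocks shows that there are at most $Cv'K/(\chi V)$ of them.

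*Conclusion.* Suppose that every step in $[K,4K)$ that increases $\bar\sigma$ has $\sigma_{k+1}-\sigma_k<v$.

If $\delta_i>C_3v$ for some $i\in[K,2K]$, then (19) gives $s_{4K}-s_{2K}\ge cC_3vK$, while $\bar\sigma_{4K}-\bar\sigma_{2K}\le2Kv$. This contradicts (24) for a large constant $C_3$ that does not depend on $c_2$.

Hence $\delta_k\le C_3v$ on $[K,2K]$. Every step there that increases $\bar\sigma$ is then slow, with $v'=(C_3+2)v$. It follows that
$$\bar\sigma_{2K}-\bar\sigma_K\le Cv^2K/(\chi V)=Cc_2^2\rho^{-3}KV.$$
But (19) and (22) give $s_{2K}-s_K\ge c\rho^{-3}KV$. For small $c_2$, this contradicts (24). ∎

Now switch on the next wall. Choose the initial value of its $r$-variable so that, in the uncoupled motion, its argument at $y_k$ is
$$\sigma_k-\bar\sigma_{k_1}-\Lambda.$$
This initial value is $O(N^2)$. The wall derivative vanishes for $k\le k_1$, so the coupled and uncoupled motions agree up to $u_{k_1}$ and $y_{k_1+1}$.

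At $y_{k_1+1}$, the wall argument is at least $-\Lambda$ and has just increased by at least $v$. Its second differences are bounded, by (15). Consequently,
$$\text{the new wall has derivative }2\text{ at }y_k\text{ for }k_1+2\le k\le k_2:=k_1+cv. \tag{25}$$
Here $k_2\le5K$, because $v=o(K)$.

**Lemma 8.** *For small $t$, every $\varphi_j$ with $j\le m$ has a good trajectory.*

*Proof.* For $j=0$, start at $r_0=-N^2$. While $y_k\le0$, the force lies in $[1,2]$, so $\delta_k\asymp k$. The point crosses $0$ at a time comparable to $N$, with speed comparable to $N$. One step later the force has vanished permanently. Thus
$$\delta_k\asymp N(N/k)^\alpha=V(k)(K_0/k)^{2\alpha/3}\qquad(k\ge N),$$
and the trajectory is good.

Given a good trajectory for $\varphi_j$ with $j<m$, apply Lemma 7 with $\chi=1$ and place the next wall as above. Up to time $k_1\ge K_j$, the speed $\delta_k$ is unchanged. At time $K_0$, the oscillator and the wall add $O(V(K_0)^2)$ to the energy.

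Since $(K_j/K_{j+1})^\alpha=\rho^{-1}$, (19) extends the middle bound of (22) to $K_{j+1}$. By (19) and (25), $\delta_{k_2}\ge cv$. Therefore
$$\delta_{K_{j+1}}\ge c\rho^{-1}v\ge c\rho^{-5/2}V(K_j)\ge\rho^{-3}V(K_{j+1}).$$
The number of stages is fixed, so all constants are independent of $t$. ∎

The last collision puts energy into $\xi$. We must also show that no later collision removes it.

**Lemma 9.** *Let $K=K_m$. For small $t$, there are a trajectory for (20) with $|u_0|=O(N^2)$ and an index $k_3\in[K,5K]$ such that*
$$(\xi_{k_3}-\xi_{k_3-1})^2\ge K,\qquad H_+'(\omega(y_k))=0\quad\text{for all }k\ge k_3.$$

*Proof.* Put $V=V(K)$. Apply Lemma 7 to a good trajectory for $\varphi_m$, now with $\chi=\rho^4$, and place the wall $\omega$ as above. Then $v\asymp\rho^{1/2}V$. Define
$$f_k=H_+'(\omega(y_k))\ge0,\qquad J_k=\sum_{i\le k}\theta_if_i.$$
By (25), $J_k\ge cKv$ for $k\ge k_2$.

*Energy before the collision.* Let $S$ be the zero set of $\varphi_m$. Hoffman's bound gives $\operatorname{dist}(u,S)\le C(\varphi_m(u)+1)$. The good trajectory has $E_{K_0}\le CV(K_0)^2\le CK_0^2$. Lemma 3, with $k_0=K_0$ and $\vartheta=1$, shows that its energy at $k_1$ is $O(V^2)$. Its distance from $S$ at that time is also $O(V^2)$.

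The full system, including $w$, has energy $O(\rho^8V^2)$ at $k_1$. By Lemma 1,
$$|w(u_k)|+|w(y_k)|\le C\rho^8V^2\qquad(k\ge k_1). \tag{26}$$

*The wall is left permanently.* The variables of $\varphi_m$, together with $\xi$, follow the perturbed scheme of Lemma 2 for $\varphi_m+\kappa\xi^2/2$. The perturbations satisfy $|\Delta_k|\le C_4f_k$, where $C_4^2=\|\ell_m\|_2^2+1$.

Use the minimizer nearest to this subsystem at time $k_1$. Then $\Gamma_{k_1}\le CKV$, and hence
$$\Gamma_k\le CKV+2C_4J_k\qquad(k\ge k_1).$$
Also, by (6), $r(\zeta_k)=r(u_0)+BJ_k$. Let $\omega^0=\omega-w=\ell_m-\xi-Br$. Since $B^2=2C_4^2+1$,
$$\omega^0(\zeta_k)-\omega^0(u_{k_1})\le CKV+(2C_4^2-B^2)J_k=CKV-J_k. \tag{27}$$
As $V=o(v)$, the right side is at most $-cKv$ for every $k\ge k_2$.

By (6) and (27), $\omega^0(u_{k_2})-\omega^0(u_{k_1})\le CvV$. For $k>k_2$, (6) expresses $y_k$ as a convex combination of $u_{k_2}$ and the points $\zeta_i$ with $i\ge k_2$. The latter have total weight
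$$1-\prod_{i=k_2+1}^k(1-1/\theta_i)\ge c\min\{(k-k_2)/K,1\}.$$
Using (26) and $\omega(u_{k_1})\le C$, we conclude that
$$\omega(y_k)\le C\rho^8V^2-cv\min\{k-k_2,K\}\qquad(k>k_2).$$
Now $\rho^8V^2/v=O(\rho^{15/2}V)=o(N)$. Hence $f_k=0$ for all $k\ge k_3:=k_2+C\rho^8V^2/v$, and the duration $T=k_3-k_1$ is $o(N)$.

*The impulse on $\xi$.* The velocity $d_k^\xi=\xi_k-\xi_{k-1}$ obeys
$$d_{k+1}^\xi=\beta_kd_k^\xi+f_{k+1}-\kappa\xi_{k+1},\qquad\xi_{k_1}=d_{k_1}^\xi=0.$$
Let $\bar d$ be the maximum of $|d_k^\xi|$ on $[k_1,k_3]$. On this interval,
$$\Big|d_k^\xi-\sum_{i\le k}f_i\Big|\le(CT/K+\kappa T^2)\bar d=o(\bar d).$$
Since $f_i\ge0$, it follows that $d_{k_3}^\xi=(1+o(1))\sum_{i\le k_3}f_i\ge cv$. Finally, $v^2\ge c\rho V^2\ge c\rho^2K$. ∎

### 5.5. Proof of Theorem 3

Put $k_\epsilon=\epsilon^{-\gamma'}$. For each $t>0$, we find a start in $\Omega$ whose error exceeds $\epsilon$ at some step $j\ge k_\epsilon$.

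*Case $t>5\epsilon$.* Start at $x^*$ and use the bias block.

*Case $t<\epsilon^2$.* Start at a fixed nonoptimal point of $\Omega$. The iterates stay bounded and $D$ is injective, so (8) gives $\|x^k-y^k\|_2\le Ct$. In $k_\epsilon$ steps the iterates move by at most $Ctk_\epsilon^2$, which tends to zero because $\gamma'<1$. The error at step $k_\epsilon$ is therefore bounded away from zero.

*Case $\epsilon^2\le t\le5\epsilon$.* Use the start from Lemma 9. Its distance from $x^*$ is $O(tN^2)=o(1)$, so it lies in $\Omega$. Take $k=\max\{5K,k_\epsilon\}$, which is at most $1/\kappa$. Lemma 6 with $i=k_3$, together with (21), gives a step $j\ge k$ with
$$F(x^j)-F^*\ge ctK(K/k)^\alpha.$$

If $k=5K$, this is at least $ctK$. By (18) and $\nu>1/2$, it exceeds $\sqrt t\ge\epsilon$ for small $\eta$ and $\epsilon$.

If $k=k_\epsilon$, then (18), $\alpha\gamma>1$ and $t\le5\epsilon$ give
$$F(x^j)-F^*\ge ct^{1-\alpha\gamma+O(\eta)}\epsilon^{\alpha\gamma'}\ge c\epsilon^{1-\alpha(\gamma-\gamma')+O(\eta)}.$$
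Choose $\eta$ so small that the last exponent is below $1$. The error then exceeds $\epsilon$ for all sufficiently small $\epsilon$. ∎

## 6. Conclusion

On each fixed ALASSO problem with a bounded solution set, the $O(1/\epsilon)$ guarantee for SAAM improves to $O(\epsilon^{-8/9})$ without changing the iteration. No smaller exponent holds for all instances uniformly over bounded sets of starting points, whatever constant smoothing parameter is used. The same analysis gives the sharp exponent for every $\alpha\ge3$.

Two questions remain open. If the starting point is fixed, or the minimizer is required to be unique, Theorem 1 and Proposition 2 only place the worst exponent for $\alpha=3$ between $5/6$ and $8/9$. Also, Lemma 4 relies on the polyhedral structure of the $\ell_1$ norm, so the upper bounds do not cover isotropic total variation.
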